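# A sharp penalty threshold for finding the number of clusters by bi-direction penalized k-means in well-separated sub-Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Keywords:** Penalized clustering; Number of clusters; Fused lasso; Group lasso; Selection consistency

## Abstract

Bi-direction penalized clustering (BiPClust) starts k-means with too many centroids and uses fused and group lasso penalties to discard surplus centroids and useless features. Its existing consistency theorem needs the correct number of centroids and dimension $p=o(n^{1/3})$. We remove both restrictions for mixtures of a fixed number $K_0$ of comparably sized clusters with i.i.d. sub-Gaussian noise and $s\gg\log n$ informative features of constant strength. The true centers must be at distance of order $\sqrt s$ from each other and from the region where the penalty sends unused centroids. The number $K>K_0$ of centroids may grow, subject to $Ks\log n=o(n)$.

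Among small, regularly weighted penalties that dominate the noise features, we determine the critical level $\lambda^*\asymp\log(K\wedge s)/(Ks)$ with its exact constant. With high probability, above this level every global minimizer recovers $K_0$, all labels and the informative features, and its error has exact order $\sqrt{s/n}+K\lambda\sqrt s$. Below it, every global minimizer has too many clusters. Unit weights allow recovery whenever $K\log(np)=o(n)$. The original adaptive weights are covered for fixed $K$ and $p\log n=o(ns)$.

## 1. Introduction

Communities in an attributed network are often found by embedding the nodes in a Euclidean space and clustering the resulting vectors. The analyst then knows neither which coordinates matter nor how many communities there are. Yang, Xiang, Luo and Zhang [19] proposed BiPClust to settle both questions in one optimization. Their experiments start from as many as $\sqrt n$ centroids. Their theorems, however, compare the estimator with the population k-means solution having the same number of centroids, and so do not show that the true number is found.

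The theory of sparse k-means has the same limitation. Sun, Wang and Fang [16] studied the adaptive group lasso by way of Pollard's central limit theorem [13], and [19] follows their analysis. Levrard [9] proved high-dimensional oracle inequalities for bounded data, with fast rates under a margin condition. Raymaekers and Zamar [14] treated several penalties in fixed dimension. Chang et al. [2] and Kim and Lim [8] analyzed feature-weighted criteria. In all of these results the number of clusters is given.

Fusion penalties have been used to choose this number in other ways. Pan, Shen and Liu [12] and Wang et al. [18] give each observation its own center, and Geremew et al. [6] study the fusion of prototypes as an optimization problem. The closest consistency theorem is that of Manole and Khalili [11]. It concerns a penalized mixture likelihood with fixed dimension and a fixed bound on the order, and its conditions exclude the plain lasso. Semidefinite programming [3] and dedicated order estimators [5] also find the number of components, under other assumptions. We know of no such theorem for the BiPClust criterion.

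We prove one for well-separated sub-Gaussian mixtures with many informative features, together with a converse that matches it up to a factor $1+o(1)$. The surplus centroids do not merge with the true ones. They gather at a single point, which we call the hub, and receive no observations. This resembles the emptying of extra components in overfitted Bayesian mixtures [15]. The threshold is reached when the cost of moving centroids from the hub into a cluster equals the gain from splitting that cluster.

Section 2 gives the setting and recalls the earlier theorem. Section 3 states the results, Section 4 computes two examples, and Section 5 discusses limitations. The proofs are in the appendices.

## 2. Preliminaries

### 2.1. Problem settings

Let $I_1,\dots,I_{K_0}$ be a nonrandom partition of $\{1,\dots,n\}$, where $K_0\ge2$ is fixed. Random labels independent of the noise are covered by conditioning. We observe
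$$Z_i=\theta_a+\epsilon_i\in\mathbb R^p,\qquad i\in I_a. \tag{1}$$
Put $\alpha_a=|I_a|/n$, $\theta_{\cdot j}=(\theta_{1j},\dots,\theta_{K_0j})$, $S=\{j:\theta_{\cdot j}\ne0\}$ and $s=|S|$. The number $K\ge K_0$ of fitted centroids is either fixed or tends to infinity. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_D$ is its restriction to the coordinates in $D$.

**Definition 1. BiPClust.** Fix $\kappa>0$. Given $\lambda>0$ and weights $w_j\in(0,\infty]$, the estimator $\hat\mu$ is any global minimizer, over matrices $U$ with rows $\mu_1,\dots,\mu_K$, of
$$W(U)=\frac1n\sum_{i=1}^n\min_k\|Z_i-\mu_k\|^2+\lambda J(U), \tag{2}$$
where
$$J(U)=\sum_{j=1}^pw_j\psi(\mu_{\cdot j}),\qquad \psi(u)=\sum_{k<l}|u_k-u_l|+\kappa\|u\|,$$
and $\infty\cdot0=0$. Each observation joins its nearest centroid, with ties going to the lowest index. This defines clusters $C_1,\dots,C_K$, and $\hat K$ is the number of nonempty ones.

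In the notation of [19], $\lambda_1=\lambda$ and $\lambda_2=\kappa\lambda$. Unit weights give criterion (14) of that paper. The adaptive weights $w_j=1/\|\tilde\mu_{\cdot j}\|$, where $\tilde\mu$ is the ordinary $K$-means solution, give its criterion (17).

**Definition 2. Hub and median box.** Let $r=K-K_0\ge1$. For $j\in S$, the function $y\mapsto\psi(\theta_{\cdot j},y)$ on $\mathbb R^r$ is strictly convex, coercive and symmetric. Its unique minimizer is therefore a constant vector $h_j\mathbf 1$, where $h_j$ minimizes
$$r\sum_a|t-\theta_{aj}|+\kappa\big(\|\theta_{\cdot j}\|^2+rt^2\big)^{1/2}. \tag{3}$$
Set $h_j=0$ for $j\notin S$, and call $h$ the hub. The median box $\mathcal M$ is the set of $x$ such that every $x_j$ is a median of $\theta_{1j},\dots,\theta_{K_0j}$.

If $r\ge\kappa^2$, comparing the slopes of the two terms in (3) shows that $h$ is the point of $\mathcal M$ nearest the origin.

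### 2.2. Motivations and innovations

Theorem 1 of [19] assumes Pollard's regularity conditions and
$$n^{1/2}\lambda p\to0,\qquad n^{-2}\lambda^{-2}p\to0, \tag{4}$$
which together force $p=o(n^{1/3})$. It asserts consistency at the rate $n^{1/2}\lambda/p$. Theorem 2 of [19] asserts that each individual noise feature is removed with probability tending to one. Under the conditions of Section 3.1, we go further in four ways:

1. The number of clusters is unknown, and $K$ may diverge.
2. The number of clusters, all labels and the whole set $S$ are recovered together, with $p$ allowed to be nearly exponential in $n/K$.
3. The estimation error is determined up to constants.
4. The lower limit on $\lambda$ is sharp, including its constant.

Our hypotheses do not contain those of [19]. We need no density or Hessian condition, but we require lighter tails and a growing signal. Proposition 2 shows that the extension is impossible for a fixed distribution with a density.

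## 3. BiPClust with an unknown number of clusters

### 3.1. Conditions

Let $c_0\in(0,1)$ be a constant.

- (i) The $\epsilon_{ij}$ are i.i.d. from a fixed nondegenerate law with mean zero. With $\Lambda(t)=\log Ee^{t\epsilon_{11}}$, the variance proxy $\sigma^2=\sup_{t\ne0}2\Lambda(t)/t^2$ is finite.
- (ii) $\alpha_a\ge c_0$ for all $a$, and $c_0\le\|\theta_{\cdot j}\|\le1/c_0$ for $j\in S$.
- (iii) $\|\theta_a-\theta_b\|^2\ge c_0s$ for $a\ne b$. If $K>K_0$ is fixed, then $\|\theta_a-h\|^2\ge c_0s$ for all $a$. If $K\to\infty$, then $\|\theta_a-x\|^2\ge c_0s$ for all $a$ and all $x\in\mathcal M$.
- (iv) $\log n=o(s)$ and $Ks\log n=o(n)$.

Fix any positive sequence $\delta_n\to0$. A pair $(\lambda,w)$ is *admissible* if it satisfies the next two conditions.

- (v) For $j\in S$, $w_j\le1/c_0$ and $w_j^{-2}\le(\log n)/c_0$. Also $\sum_{j\in S}w_j^{-2}\le s/c_0$. If $K\to\infty$, then in addition $w_j\ge c_0$ for every $j$.
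- (vi) $K\lambda\le\delta_n$, and $\lambda w_j\ge\delta_n^{-1}\sqrt{\log(np)/(Kn)}$ for $j\notin S$.

### 3.2. The critical penalty

If $K=K_0$, set $\lambda^*=0$.

Suppose that $K>K_0$ is fixed. The gain from splitting one cluster into $m$ parts is
$$\gamma(m)=\sup_{q\ge1}\ \sup_{v_1,\dots,v_m\in\mathbb R^q}E\max_{k\le m}\big(2\langle\epsilon,v_k\rangle-\|v_k\|^2\big),$$
where $\epsilon$ has $q$ independent coordinates with the noise law. The function $\gamma$ is nondecreasing, $\gamma(1)=0$, and $\gamma(2)\ge(E|\epsilon_{11}|)^2>0$. Each term of the maximum, divided by $2\sigma^2$, has exponential moment at most one, so $\gamma(m)\le2\sigma^2\log m$.

For a vector $m=(m_1,\dots,m_{K_0})$ of positive integers with $|m|=\sum_am_a\le K$, let $J_m$ be the minimum of $J(U)$ over matrices having at least $m_a$ rows equal to $\theta_a$ for each $a$. Define
$$\lambda^*=\max_{m\ne\mathbf 1}\frac{\sum_a\alpha_a\gamma(m_a)}{J_m-J_{\mathbf 1}}. \tag{5}$$

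Suppose instead that $K\to\infty$. Put
$$\|x\|_w=\sum_{j\in S}w_j|x_j|,\qquad\Phi(x)=\sum_a\|x-\theta_a\|_w,\qquad G_a=\Phi(\theta_a)-\min\Phi,$$
and define
$$\lambda^*=\frac{2\sigma^2\log(K\wedge s)}{K}\,\max_a\frac{\alpha_a}{G_a}. \tag{6}$$
In both cases $\lambda^*\asymp\log(K\wedge s)/(Ks)$, by Lemma 1 below.

### 3.3. Theorem analysis

Let $\hat\theta_a^{\rm or}$ be the oracle estimator, equal to the mean of $\{Z_i:i\in I_a\}$ on $S$ and to zero elsewhere.

**Theorem 1.** *Assume (i)–(iv) and fix $\eta\in(0,1)$. With probability $1-O(n^{-2})$, the following hold for every admissible pair with $\lambda\ge(1+\eta)\lambda^*$ and every global minimizer of (2), after relabeling its rows.*

*(a) $\hat K=K_0$ and $C_a=I_a$ for $a\le K_0$. The remaining rows coincide and have empty clusters.*

*(b) $\{j:\hat\mu_{\cdot j}\ne0\}=S$.*

*(c) $\max_{a\le K_0}\|\hat\mu_a-\hat\theta^{\rm or}_a\|=O(K\lambda\sqrt s)$, and*
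$$\max_{a\le K_0}\|\hat\mu_a-\theta_a\|\asymp\sqrt{s/n}+K\lambda\sqrt s .$$

The proof is in **Appendix A**.

**Theorem 2.** *Assume (i)–(iv) and $K>K_0$, and fix $\eta\in(0,1)$. With probability $1-O(n^{-2})$, for every admissible pair with $\lambda\le(1-\eta)\lambda^*$, every global minimizer of (2) has $\hat K>K_0$. If $\log K=O(\log s)$, then at least $cn$ observations lie outside its $K_0$ largest clusters, for a constant $c>0$. If $Kp\log n=o(n)$, the second requirement in (vi) can be dropped.*

The proof is in **Appendix B**.

The events in both theorems do not depend on $(\lambda,w)$, so the pair may be chosen from the data. By the Borel–Cantelli lemma, the conclusions hold almost surely for all large $n$. By (a) and (b), refitting cluster means on the selected features returns exactly the oracle estimator.

### 3.4. Tuning parameters

Unit weights satisfy (v), so Theorem 1 gives the following.

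**Corollary 1.** *Assume (i)–(iv) and $K\log(np)=o(n)$, and take $w_j\equiv1$. The conclusions of Theorem 1 hold whenever*
$$\max\Big\{\frac{\log(K\wedge s)}s,\ \sqrt{\frac{K\log(np)}n}\Big\}\ll K\lambda\ll1 .$$
*In particular, $K\lambda=(\log n)^{-1/2}$ works if $K\log n\log(np)=o(n)$.*

The last choice requires no knowledge of $K_0$, $s$ or $\sigma$.

For the adaptive weights, let $\tilde\mu$ be a global $K$-means solution with rows in the convex hull of the data. The latter property is automatic when there are at least $K$ distinct observations.

**Proposition 1.** *Assume (i)–(iv), with $K$ fixed and $p\log n=o(ns)$. With probability $1-O(n^{-2})$, the weights $w_j=1/\|\tilde\mu_{\cdot j}\|$ satisfy (v), after decreasing $c_0$, and $w_j\ge c/\sqrt{\log n}$ for every $j$. Thus (vi) holds for a suitable $\delta_n$ whenever $n^{-1/2}\log n\ll\lambda\ll1$.*

Two consequences concern the range (4) under our conditions, with either choice of weights.

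- Condition (4) implies $\lambda s\to0$ and $p\log n=o(n)$. For fixed $K>K_0$, Theorem 2 therefore shows that this whole range gives too many clusters.
- For $K=K_0$, $s=p\asymp n^{1/4}$ and $\lambda=n^{-4/5}$, condition (4) holds and Theorem 1 gives an error of order $n^{-3/8}$. The rate $n^{1/2}\lambda/p\asymp n^{-11/20}$ stated in [19] is thus not attained in model (1).

### 3.5. Two obstructions

Neither the growth of the signal nor the separation from the hub can simply be omitted.

**Proposition 2.** *(a) Let the data be i.i.d. from a fixed law $P$ on $\mathbb R^p$ with a density and finite second moment. Let $\bar\mu$ be an optimal set of $K_0\ge2$ centers for $P$. Almost surely, there is no subsequence of sample sizes, with any choices of $K>K_0$, $\lambda$, $\kappa$, $w$ and minimizers of (2), along which $\hat K=K_0$ and the used centroids converge to $\bar\mu$.*

*(b) Assume (i), (ii) and (iv), with $K>K_0=3$ and $(\theta_1,\theta_2,\theta_3)=(-\mathbf 1_S,0,\mathbf 1_S)$. With probability $1-O(n^{-2})$, no admissible pair has a minimizer whose nonempty clusters are $I_1,I_2,I_3$.*

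Both propositions are proved in **Appendix C**.

## 4. Examples

Take unit weights, equal cluster sizes and a constant $\vartheta>0$.

**Two Gaussian clusters.** Let $\theta_1=-\theta_2=\vartheta\mathbf 1_S$ and $K=3$. Then $h=0$, $J_{\mathbf 1}=s\vartheta(4+\kappa\sqrt2)$ and $J_{(2,1)}=s\vartheta(4+\kappa\sqrt3)$. The optimal two-point quantizer of a normal law gives $\gamma(2)=2\sigma^2/\pi$. Hence
$$\kappa\lambda^*=\frac{\sigma^2}{\pi(\sqrt3-\sqrt2)\,\vartheta s}.$$
The threshold involves only $\lambda_2=\kappa\lambda$. Here it is the group lasso that removes the surplus cluster.

**Three clusters and many centroids.** Divide $S$ into three equal blocks $S_a$, let $\theta_a=\vartheta\mathbf 1_{S_a}$, and let $K\to\infty$. Then $\mathcal M=\{0\}$ and $G_a=\vartheta s/3$, so
$$\lambda^*=\frac{2\sigma^2\log(K\wedge s)}{K\vartheta s}.$$
Now only the fused lasso matters. If $K=\lfloor\sqrt n\rfloor$, $s\asymp n^{1/8}$ and $\log p\le n^{1/8}$, all constant multiples of $\lambda^*$ are admissible for a suitable $\delta_n$. Both sides of the transition then occur with the number of centroids used in [19].

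## 5. Conclusion and discussion

Under (i)–(iv), admissibly tuned BiPClust finds the number of clusters above an explicit penalty level and overestimates it below that level. Finding this number has a price. In the range of Theorem 1 with $K>K_0$, the error is at least of order $\sqrt{s/n}+\log(K\wedge s)/\sqrt s$, and refitting removes the second term.

The results concern global minimizers rather than a particular algorithm. The separation in (iii) is not claimed to be minimal, and when $K\to\infty$ it excludes $K_0=2$. We have verified the adaptive weights only for fixed $K$. The behavior at $\lambda=(1+o(1))\lambda^*$ remains open.

## Appendix A. Proof of Theorem 1

Write
$$\ell=\log(np),\qquad\tau=K\lambda,\qquad L=\log(K\wedge s),\qquad H(x)=x\log(e/x).$$
For a set $A$ of observations, let $\alpha_A=|A|/n$, and let $\bar\epsilon_A$ and $\bar Z_A$ be the averages over $A$. Positive constants $c,C$ depend only on $c_0,K_0,\kappa,\eta$, the noise law, and $K$ when it is fixed. Two small numbers $\zeta,\rho\in(0,1)$ are chosen below. Terms $O(\cdot)$ and $o(\cdot)$ may depend on them, but are uniform over admissible pairs, minimizers and indices. Throughout, $n$ is large.

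Changing one entry of $u$ by $t$ changes $\psi(u)$ by at most $(K+\kappa)|t|$. A median $y$ of the entries of $u$ minimizes $\sum_k|u_k-y|$, and at least half of the entries have modulus at least $|y|$. Hence
$$\psi(u)\ge\frac K2\sum_k|u_k-y|+\kappa\sqrt{K/2}\,|y|. \tag{A.1}$$

### A.1. Three lemmas

**Lemma 1.** *Under (ii), (iii) and (v), $\|\theta_a-\theta_b\|_w\asymp s$ for $a\neq b$, and $J_{\mathbf 1}\le CKs$. For fixed $K$, $J_m-J_{\mathbf 1}\asymp s$ when $m\ne\mathbf 1$. For $K\to\infty$, $G_a\asymp s$ and $J_{\mathbf 1}=K\min\Phi+o(Ks)$.*

*Proof.* The entries of $\theta_a$, of $h$ and of points in $\mathcal M$ are bounded by $1/c_0$, which gives the upper bounds. Two points separated by (iii) then differ by at least $c$ on a set $S'$ of at least $cs$ coordinates. By Hölder's inequality,
$$\sum_{j\in S'}w_j\ge|S'|^{3/2}\Big(\sum_{j\in S}w_j^{-2}\Big)^{-1/2}\ge cs.$$
This gives $\|\theta_a-\theta_b\|_w\ge cs$.

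Let $K$ be fixed. The columns $\theta_{\cdot j}$ range over a compact set on which the minimizer in Definition 2 is unique. Forcing a free entry to be at distance at least $c$ from $h_j$ therefore raises the minimum of $\psi$ by at least a constant. If $m_a\ge2$, this happens on a set $S'$ as above, so $J_m-J_{\mathbf 1}\ge cs$.

Let $K\to\infty$. Outside the median interval, $t\mapsto\sum_a|t-\theta_{aj}|$ has slope at least one in modulus. Thus $G_a\ge\min_{x\in\mathcal M}\|\theta_a-x\|_w\ge cs$. Finally, $J_{\mathbf 1}=r\Phi(h)+O(\sqrt K s)$ and $h\in\mathcal M$. ∎

Uniform bounds on subset sums of the noise, such as the next one, are standard in the analysis of k-means; see [10].

**Lemma 2.** *With probability $1-O(n^{-2})$, the following hold. For every nonempty $A$ and every set $T$ of coordinates, with $(D,d)=(S\cup T,\ s+|T|\ell)$ or $(D,d)=(T,\ |T|\ell)$,*
$$\alpha_A\|\bar\epsilon_A\|_D^2\le2\sigma^2(1+\zeta)H(\alpha_A)+O(d/n). \tag{A.2}$$
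*For all $a$,*
$$\max_{j\le p}|\bar\epsilon_{I_a,j}|\le C\sqrt{\ell/n},\qquad\|\bar\epsilon_{I_a}\|_S^2\asymp s/n. \tag{A.3}$$
*For all $i$, $a$, $j\in S$ and $x\in\{\theta_1,\dots,\theta_{K_0},h\}$,*
$$|\epsilon_{ij}|+\sqrt n|\bar\epsilon_{I_a,j}|\le C\sqrt{\log n},\qquad|\langle\epsilon_i,x\rangle|+\sqrt n|\langle\bar\epsilon_{I_a},x\rangle|\le C\sqrt{s\log n}. \tag{A.4}$$

*Proof.* Choose $\beta$ with $(1-\beta)^{-2}=1+\zeta$. A $\beta$-net of the unit sphere and Chernoff's bound give
$$P\{|A|\,\|\bar\epsilon_A\|_D^2>2\sigma^2(1+\zeta)t\}\le(3/\beta)^{|D|}e^{-t}.$$
Take $t=nH(\alpha_A)+|D|\log(3/\beta)+2|T|\ell+3\log n$, and sum over $A$ and $T$. Since $\sum_Ae^{-nH(\alpha_A)}\le n$ and $\sum_Te^{-2|T|\ell}\le2$, this proves (A.2).

The second part of (A.3) is Bernstein's inequality [17, Theorem 2.8.1] for the $s$ independent subexponential variables $|I_a|\bar\epsilon_{I_a,j}^2$. Its failure probability is $O(e^{-cs})$. The other bounds follow from sub-Gaussian tails and a union bound. ∎

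We often combine (A.2) with Jensen's inequality. For at most $m$ disjoint sets of total mass at most $x\le1$, it gives
$$\sum_kH(\alpha_{A_k})\le x\log(em/x). \tag{A.5}$$

**Lemma 3.** *Let $K$ be fixed and let $d_n=o(n)$ be nonrandom. There is $\beta>0$ such that, with probability $1-O(n^{-2})$, the following holds whenever $D=S\cup T$ and $s+|T|\ell\le d_n$. If $m\le K$ disjoint sets $A_1,\dots,A_m\subset I_a$ cover all but at most $\beta n$ points of $I_a$, then*
$$\sum_k\alpha_{A_k}\|\bar\epsilon_{A_k}\|_D^2\le\alpha_a\gamma(m)+\zeta.$$

*Proof.* Call $A_k$ large if $\alpha_{A_k}\ge\beta$. For small $\beta$ there is a large set, say $A_1$. By (A.2), the other sets that are not large contribute at most $CH(\beta)+o(1)$. The large sets have $\|\bar\epsilon_{A_k}\|_D^2\le R^2:=C\log(e/\beta)$.

For each large set, choose $v_k$ within $\beta$ of its noise mean from a fixed $\beta$-net of the ball of radius $R$ in $\mathbb R^D$. The large sets then contribute at most
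$$\beta^2+\frac1n\sum_{k\text{ large}}\ \sum_{i\in A_k}\big(2\langle\epsilon_i,v_k\rangle-\|v_k\|^2\big).$$
The remaining points of $I_a$ form a set $A_0$ of mass at most $(K+1)\beta$. Assigning them to $v_1$ changes this expression by at most $\alpha_{A_0}(\|\bar\epsilon_{A_0}\|_D^2+2R^2)\le CH(\beta)+o(1)$. The sum in the lemma is therefore at most
$$\frac1n\sum_{i\in I_a}\max_{k\text{ large}}\big(2\langle\epsilon_i,v_k\rangle-\|v_k\|^2\big)+CH(\beta)+o(1).$$

For fixed $(v_k)$, the summands are independent, uniformly sub-Gaussian, and have mean at most $\gamma(m)$. There are $e^{o(n)}$ choices of $T$ and $(v_k)$. By Hoeffding's inequality [17, Theorem 2.6.2], the first term is at most $\alpha_a\gamma(m)+\beta$ for all of them, except with exponentially small probability. Now take $\beta$ small. ∎

### A.2. Main argument

Work on the events of Lemmas 2 and 3, and let $U$ be a minimizer with clusters $C_k$. Freezing the clusters gives a function that majorizes $W$ and equals it at $U$. Hence each column $u=\mu_{\cdot j}$ minimizes the convex function
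$$\frac1n\sum_k\sum_{i\in C_k}(Z_{ij}-u_k)^2+\lambda w_j\psi(u). \tag{A.6}$$
Steps 1 and 2 do not use the assumption $\lambda\ge(1+\eta)\lambda^*$.

**Step 1. Few noise features are active.** We adapt the usual bound on the size of a lasso active set [1]. Put $B_k=n^{-1}\sum_{i\in C_k}\epsilon_i$ and $T=\{j\notin S:\mu_{\cdot j}\ne0\}$. For $j\in T$, compare $u=\mu_{\cdot j}$ with $0$ in (A.6). If $y$ is a median of $u$, then
$$\lambda w_j\psi(u)\le2\sum_kB_{kj}u_k\le2\Big|\sum_kB_{kj}\Big|\,|y|+2\max_k|B_{kj}|\sum_k|u_k-y|.$$
By (A.3) and (vi), $2|\sum_kB_{kj}|<\lambda w_j\kappa\sqrt{K/2}$. So (A.1) forces
$$\max_k|B_{kj}|\ge\tau w_j/4\ge(4\delta_n)^{-1}\sqrt{K\ell/n},\qquad j\in T. \tag{A.7}$$
Let $\xi=K|T|\ell/n$. Squaring (A.7), summing over $T$ and using (A.2), we obtain
$$\xi/(16\delta_n^2)\le\sum_k\|B_k\|_T^2\le C+O(\xi).$$
Thus $\xi=O(\delta_n^2)$. From now on $D=S\cup T$ and $d=s+|T|\ell$, so that $Kd=o(n)$.

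**Step 2. Near and far cells.** The *cell* $(a,k)$ is the set $I_a\cap C_k$. Let $\alpha_{ak}$ be its mass and $e_{ak}$ its noise mean restricted to $D$. Put
$$u_{ak}=\mu_k-\theta_a,\qquad Q_a=\sum_k\alpha_{ak}\big(\|u_{ak}\|^2-2\langle e_{ak},u_{ak}\rangle\big).$$
Each term of $Q_a$ is at least $-\alpha_{ak}\|e_{ak}\|^2$. Comparing $U$ with the matrix having rows $\theta_1,\dots,\theta_{K_0},h,\dots,h$ gives
$$W(U)-\frac1n\sum_i\|\epsilon_i\|^2=\sum_aQ_a+\lambda J(U)\le\lambda J_{\mathbf 1}. \tag{A.8}$$
Use $2\langle e,u\rangle\le\|u\|^2/2+2\|e\|^2$, together with (A.2) and (A.5), to get
$$\sum_{a,k}\alpha_{ak}\|u_{ak}\|^2\le C(\log K+\tau s)=o(s). \tag{A.9}$$
In particular, $\min_k\|u_{ak}\|=o(\sqrt s)$ for every $a$.

Take $\rho<\sqrt{c_0}/2$. Call row $k$ and cell $(a,k)$ *near* $a$ if $\|u_{ak}\|\le\rho\sqrt s$, and call the cell *far* otherwise. No row is near two centers. Let $m_a\ge1$ be the number of rows near $a$.

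Every point of a cell $(a,k)$ is at least as close to $\mu_k$ as to the row nearest $\theta_a$. This condition is linear in the point, so the cell mean satisfies it too. All rows vanish off $D$, and therefore
$$\|u_{ak}-e_{ak}\|\le\|e_{ak}\|+o(\sqrt s).$$
A nonempty far cell thus has $\|e_{ak}\|\ge\rho\sqrt s/4$. Since $H(\alpha_{ak})\le\alpha_{ak}\log(en)$ and $\log n=o(s)$, (A.2) yields
$$\alpha_{ak}\|e_{ak}\|^2=O(d/n),\qquad n\alpha_{ak}=O(d/s)\qquad\text{for far cells}. \tag{A.10}$$
So the far cells have total mass $o(1)$ and contribute at least $-o(1)$ to $Q_a$.

Deleting the columns outside $S$ can only lower $J$. Moving one row by a vector $v$ supported on $S$ then changes $J$ by at most $CK\sqrt s\|v\|$. Moving near rows onto their centers gives
$$J(U)\ge J_{\mathbf 1}-o(Ks),\qquad J(U)\ge J_{m'}-C|m'|\rho Ks\quad\text{for }\mathbf 1\le m'\le m. \tag{A.11}$$

**Step 3. The gain when $K\to\infty$.** We claim that
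$$-Q_a\le(1+\zeta+o(1))\,2\sigma^2\alpha_aL. \tag{A.12}$$
With $\log K$ in place of $L$, this follows from (A.2) and (A.5). It remains to prove it with $\log s$.

Let $y$ be a coordinatewise median of the rows, and put $v_k=\mu_k-y$ and $N=1+\sum_k\|v_k\|$. At most $N$ rows have $\|v_k\|>1$. Their cells contribute at least $-2\sigma^2(1+\zeta)\alpha_a\log N-C$ to $Q_a$.

Let $A$ be the union of the other cells in $I_a$, and write $\sum'$ for summation over them. For these cells $\|u_{ak}\|^2\ge\|y-\theta_a\|^2/2-1$. By Cauchy–Schwarz, they contribute at least
$$-1-2\alpha_A\|\bar\epsilon_A\|_D^2-2\Big({\sum}'\alpha_{ak}\|e_{ak}\|^2\|v_k\|^2\Big)^{1/2}.$$
The tangent bound $H(x)\le x\log N+1/N$ and (A.2) show that the last sum is at most $C\log(eN)$. Hence
$$-Q_a\le2\sigma^2(1+\zeta)\alpha_a\log N+C\sqrt{\log(eN)}.$$

Since all $w_j\ge c_0$, (A.1) and (A.8) give
$$c\tau(N-1)\le\lambda J(U)\le C\tau s+C\log(eN).$$
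As $\tau\ge K\lambda^*\ge c/s$, we get $N\le Cs\log(eN)$. Therefore $\log N\le(1+o(1))\log s$, which proves (A.12).

**Step 4. Each center has exactly one near row.** Suppose that $m\ne\mathbf 1$. We contradict (A.8), which says that $\lambda(J(U)-J_{\mathbf 1})\le-\sum_aQ_a$.

If $K$ is fixed, put $\Gamma=\sum_a\alpha_a\gamma(m_a)\ge c$. Lemma 3 and (A.10) give
$$-\sum_aQ_a\le\Gamma+K_0\zeta+o(1).$$
On the other hand, Lemma 1, (A.11) and (5) give
$$\lambda(J(U)-J_{\mathbf 1})\ge(1-C\rho)(1+\eta)\Gamma.$$
These bounds contradict (A.8) for small $\rho$ and $\zeta$.

If $K\to\infty$, then $L\to\infty$ and $\tau s\ge cL$. Define
$$G(m')=\min_x\sum_am'_a\|x-\theta_a\|_w-\min\Phi.$$
Count only the fused terms between the $|m'|$ prescribed rows and the free rows. This gives $J_{m'}\ge(K-|m'|)(G(m')+\min\Phi)$. For bounded $m'\le m$, Lemma 1 and (A.11) now imply
$$\lambda(J(U)-J_{\mathbf 1})\ge\tau\{G(m')-C|m'|\rho s-o(s)\}. \tag{A.13}$$
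Choose a large integer $M\ge K_0$, and then choose $\rho$ and $\zeta$ small. By (A.2) and (A.10), $-Q_b=O(1)$ whenever $m_b<M$. There are three cases. In each, the unspecified entries of $m'$ equal one.

- *Two indices have $m_a,m_b\ge M$.* Take $m'_a=m'_b=M$. Then $G(m')\ge(M-1)\|\theta_a-\theta_b\|_w$, so (A.13) is at least $cML$. By (A.12), $-\sum_aQ_a\le5\sigma^2L$, which is smaller for large $M$.
- *Exactly one index has $m_a\ge M$.* Take $m_a'=K_0$. The triangle inequality gives $G(m')\ge G_a$. By (6), the bound (A.13) is at least $(1-C\rho-o(1))(1+\eta)2\sigma^2\alpha_aL$. This exceeds $-\sum_bQ_b\le(1+\zeta+o(1))2\sigma^2\alpha_aL$.
- *All $m_b<M$, and some $m_a\ge2$.* Take $m_a'=2$. Since $\Phi$ is $K_0$-Lipschitz for $\|\cdot\|_w$, we have $G(m')\ge G_a/K_0$. So (A.13) tends to infinity, whereas $-\sum_bQ_b=O(1)$.

Thus $m=\mathbf 1$. Relabel so that $\mu_a$ is the row near $a$.

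**Step 5. No noise feature is active.** The set $A=\bigcup_a(I_a\setminus C_a)$ of misassigned observations is the union of the far cells. By (A.10), $\alpha_A=O(K/n+\xi/s)$.

Suppose that $T\ne\emptyset$. Then $K/n\le\xi$, so $\alpha_A=O(\xi)$. Put $B_k^0=\alpha_k\bar\epsilon_{I_k}$ for $k\le K_0$, and $B^0_k=0$ otherwise. By (A.3) and (A.7),
$$\max_k|B_{kj}-B^0_{kj}|\ge(8\delta_n)^{-1}\sqrt{K\ell/n},\qquad j\in T.$$
The vector $n(B_k-B_k^0)$ is the sum of the noise over $A\cap C_k$ minus its sum over $A\cap I_k$, where $I_k=\emptyset$ for $k>K_0$. Hence (A.2) gives
$$\xi/(64\delta_n^2)\le\sum_k\|B_k-B^0_k\|_T^2=O(\alpha_A)=O(\xi),$$
which is impossible. So $T=\emptyset$ and $d=s$. Every far cell now has $O(1)$ points, and $|A|=O(K)$.

**Step 6. Location of the rows.** Fix $j\in S$. Clipping the entries in (A.6) shows that $|\mu_{kj}|\le\max_i|Z_{ij}|\le C\sqrt{\log n}$. For $a\le K_0$, the optimality condition for (A.6) and the Lipschitz bound on $\psi$ give
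$$|\mu_{aj}-\bar Z_{C_a,j}|\le C\tau. \tag{A.14}$$
With (A.4) and $|A|=O(K)$, this yields $\mu_{aj}=\theta_{aj}+o(1)$.

Suppose that $r\ge1$. Write $u$ for the first $K_0$ entries of column $j$ and $y\in\mathbb R^r$ for the others. Each surplus cluster has $O(1)$ points, and $\lambda w_j\ge c/(Ks\sqrt{\log n})$. By optimality, $\psi(u,\cdot)$ has a subgradient $g$ at $y$ with
$$g_k=\frac2{n\lambda w_j}\sum_{i\in C_k}(Z_{ij}-\mu_{kj})=O\Big(\frac{Ks\log n}n\Big)=o(1).$$
Let $\bar y$ be the mean of the entries of $y$. Jensen's inequality gives
$$\psi(u,\bar y\mathbf 1)\le\psi(u,y)-\sum_{k<l}|y_k-y_l|\le\psi(u,y)-\tfrac12\|y-\bar y\mathbf 1\|_1.$$
The subgradient inequality gives $\psi(u,\bar y\mathbf 1)\ge\psi(u,y)-o(1)\|y-\bar y\mathbf 1\|_1$. Therefore $y=\bar y\mathbf 1$.

So all surplus rows coincide. By the tie rule, at most one of them has a nonempty cluster, and thus $\sum_kg_k=o(1)$. This sum is a subgradient at $\bar y$ of
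$$\phi(t)=r\sum_a|t-u_a|+\kappa(\|u\|^2+rt^2)^{1/2}.$$
We deduce that $\bar y=h_j+o(1)$. Fix $\beta>0$ and suppose that $\bar y>h_j+\beta$ along a subsequence. The opposite side is symmetric.

- If $K$ is fixed, pass to a further subsequence on which $\theta_{\cdot j}$ converges. Then $\phi$ and (3) converge locally uniformly to the same strictly convex function. The subgradients of $\phi$ beyond $h_j+\beta$ are therefore bounded below by a positive constant.
- If $K\to\infty$ and $h_j$ is the upper end of the median interval, more than half of the $u_a$ lie below $\bar y$. Every subgradient is then at least $r-\kappa\sqrt r$.
- If $K\to\infty$ and $h_j$ is not the upper end, then $h_j\ge0$ and at least half of the $u_a$ lie below $\bar y$. Every subgradient is then at least $\kappa r\bar y/(\|u\|^2+r\bar y^2)^{1/2}$, which tends to infinity.

Each case contradicts $\sum_kg_k=o(1)$.

**Step 7. Exact recovery.** Put $x_k=\theta_k$ for $k\le K_0$ and $x_k=h$ otherwise. We have shown that all rows vanish off $S$ and that $\|\mu_k-x_k\|_\infty=o(1)$. This proves (b).

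For $i\in I_a$ and $k\ne a$, (iii) and (A.4) give
$$\|Z_i-x_k\|^2-\|Z_i-\theta_a\|^2=\|x_k-\theta_a\|^2-2\langle\epsilon_i,x_k-\theta_a\rangle\ge c_0s-o(s).$$
By (A.2), $\|\epsilon_i\|_S=O(\sqrt s)$. Replacing $x_k$ and $\theta_a$ by $\mu_k$ and $\mu_a$ therefore changes the left side by $o(s)$. Every observation is assigned correctly, which proves (a).

**Step 8. The error.** Now (A.14) gives $\|\mu_a-\hat\theta_a^{\rm or}\|\le C\tau\sqrt s$. Together with (A.3), this proves the upper bound in (c). It also proves the lower bound when $\tau\le c_1/\sqrt n$, for a small constant $c_1$.

Suppose that $\tau>c_1/\sqrt n$. Scale $U$ by a factor $t$ with the clusters frozen, and differentiate at $t=1$. Since $J$ is homogeneous,
$$2\sum_a\alpha_a\langle\bar Z_{I_a}-\mu_a,\mu_a\rangle=\lambda J(U)\ge\lambda(K-1)\|\mu_1-\mu_2\|_w\ge c\tau s. \tag{A.15}$$
Replacing the second argument of each inner product by $\theta_a$ changes the left side by $o(\tau s)$. Replacing $\bar Z_{I_a}$ by $\theta_a$ then changes it by $O(\sqrt{s\log n/n})=o(\tau s)$. Since $\|\theta_a\|\le C\sqrt s$, we obtain $\max_a\|\mu_a-\theta_a\|\ge c\tau\sqrt s$. This completes the proof. ∎

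## Appendix B. Proof of Theorem 2

Here $\tau s\le CL$. We first show that, with probability $1-O(n^{-2})$,
$$\min W-\frac1n\sum_i\|\epsilon_i\|^2\le\lambda J_{\mathbf 1}-cL. \tag{B.1}$$

**Fixed $K$.** For each integer $q\le K$, fix in advance $q$ finite-dimensional vectors that attain $\gamma(q)$ within $\zeta$. Place them on the first coordinates of $S$. By Hoeffding's inequality, their empirical gains on every $I_a$ are within $\zeta$ of their means, with the required probability.

Let $m$ attain (5), and put $\Gamma=\sum_a\alpha_a\gamma(m_a)\ge c$. In a matrix attaining $J_m$, add the chosen $m_a$ vectors to the $m_a$ copies of $\theta_a$. The penalty changes by $O(\lambda)=o(1)$. The left side of (B.1) is thus at most
$$\lambda J_m-\Gamma+3\zeta\le\lambda J_{\mathbf 1}-\eta\Gamma+3\zeta.$$
A small $\zeta$ gives (B.1).

**Diverging $K$.** We split one cluster along disjoint blocks of coordinates, in the manner of an orthogonal code. Choose $t\ne0$ with $\Lambda(t)>(1-\zeta)\sigma^2t^2/2$, and put $x=\Lambda'(t)\ne0$. The Legendre transform of $\Lambda$ satisfies
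$$\Lambda^*(x)=tx-\Lambda(t)<\frac{x^2}{2(1-\zeta)\sigma^2}.$$
Cramér's theorem [4, Section 2.2.1] states that the sum $Y_b$ of $b$ independent noise variables satisfies $b^{-1}\log P(xY_b\ge bx^2)\to-\Lambda^*(x)$. Set
$$b=\lfloor2(1-\zeta)\sigma^2L/x^2\rfloor,\qquad q=\lfloor(K\wedge s)/L^2\rfloor.$$
Then $\log q\sim L$, so $qP(xY_b\ge bx^2)\to\infty$. Also $q\le r$ and $qb=O(s/L)$.

Choose $q$ disjoint blocks of size $b$ in $S$. Let $v_k$ equal $x$ on block $k$ and zero elsewhere. For each $i$, with probability $1-o(1)$,
$$\max_k\big(2\langle\epsilon_i,v_k\rangle-\|v_k\|^2\big)\ge bx^2.$$
By Hoeffding's inequality, this holds for a fraction at least $1-\zeta$ of every $I_a$, with the required probability.

Let $a$ attain (6). Start from the rows $\theta_1,\dots,\theta_{K_0},\theta_a,\dots,\theta_a$. By Lemma 1, their penalty is $\lambda J_{\mathbf 1}+\tau G_a+o(L)$. Adding $v_1,\dots,v_q$ to $q$ of the surplus rows costs $O(\tau qb)=O(1)$. Assign the observations of $I_a$ described above to their best shifted row, and all others to their true center. The left side of (B.1) is at most
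$$\lambda J_{\mathbf 1}+2\sigma^2\alpha_aL\{(1-\eta)-(1-\zeta)^2+o(1)\}.$$
A small $\zeta$ again gives (B.1).

**Conclusion.** Let $U$ be a minimizer. Steps 1 and 2 of Appendix A apply to it. The second part of (vi) enters them only to give $Kd=o(n)$, and this is automatic if $Kp\log n=o(n)$.

Let $\nu$ be the fraction of observations outside the $K_0$ largest clusters. If $\nu\ge c_0/2$, there is nothing to prove. Otherwise, since the far cells have mass $o(1)$, each $I_a$ meets one of the $K_0$ largest clusters in a near cell. These clusters are distinct, and we label them $C_a$. The set $I_a\setminus C_a$ then has mass at most $\nu+o(1)$.

By (A.3), $\|\bar\epsilon_{I_a}\|_D^2\le Cd/n=o(1)$. Subtract the noise sum over $I_a\setminus C_a$ from that over $I_a$, and apply (A.2). This gives
$$\alpha_{aa}\|e_{aa}\|^2\le CH(\nu)+o(1).$$
The other near cells number at most $K$ and have total mass at most $\nu$. Using (A.2) and (A.5) for them, and (A.10) for the far cells, we obtain
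$$\sum_aQ_a\ge-C\nu\log(eK/\nu)-o(1),$$
where the first term is zero if $\nu=0$.

By (A.11), $\lambda J(U)\ge\lambda J_{\mathbf 1}-o(L)$. Comparison with (B.1) yields
$$\nu\log(eK/\nu)\ge cL.$$
Hence $\nu>0$, that is, $\hat K>K_0$. If $\log K=O(\log s)$, then $L\asymp\log K$, and $\nu$ is bounded away from zero. ∎

## Appendix C. Proofs of the propositions

**Proof of Proposition 1.** Work on the event of Lemma 2, noting that $\ell\asymp\log n$. The rows of $\tilde\mu$ lie in the convex hull of the data, so (A.2) gives
$$\|\tilde\mu_{\cdot j}\|^2\le K\max_iZ_{ij}^2\le C\log n,\qquad\sum_{j\in S}\|\tilde\mu_{\cdot j}\|^2\le K\max_i\|Z_i\|_S^2\le Cs.$$
It remains to bound $\|\tilde\mu_{\cdot j}\|$ from below on $S$.

Repeat the derivation of (A.9) with $\lambda=0$ and $D=\{1,\dots,p\}$. It gives $\sum_{a,k}\alpha_{ak}\|u_{ak}\|^2=O(1+p\ell/n)=o(s)$, so the far cells of $\tilde\mu$ have mass $o(1)$. The union $A$ of the clusters whose rows are near $a$ thus differs from $I_a$ in $o(n)$ points.

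By (A.2) with $T=\{j\}$ and by (A.4), $\bar Z_{A,j}=\theta_{aj}+o(1)$ uniformly in $j\in S$. Since $\bar Z_{A,j}$ is a convex combination of the entries of $\tilde\mu_{\cdot j}$,
$$\|\tilde\mu_{\cdot j}\|\ge\max_a|\theta_{aj}|-o(1)\ge c.\qquad∎$$

**Proof of Proposition 2.** (a) Almost surely, the empirical law converges weakly to $P$, together with its second moment. The optimal centers are distinct, their Voronoi regions $V_a$ have positive mass, and each center is the mean of its region [7, Theorem 4.1]. The boundaries of the regions are $P$-null.

Along a subsequence as in the statement, it follows that $\bar Z_{C_a}-\mu_a\to0$ for the used rows. The scaling identity in (A.15), written for the clusters $C_a$, then gives $\lambda J(U)\to0$. Choose $j$ with $\bar\mu_{1j}\ne\bar\mu_{2j}$. Since
$$\psi(\mu_{\cdot j})\ge(K-1+\kappa/\sqrt2)\,|\mu_{1j}-\mu_{2j}|,$$
we have $\lambda w_j(K+\kappa)\to0$.

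Replace an unused row by a copy of $\mu_1$, which at most doubles $J$. Then add a fixed $t>0$ to its $j$th entry. The new penalty still tends to zero. The empirical loss decreases by at least
$$\int_{V_1}\big(2t(z_j-\bar\mu_{1j})-t^2\big)_+\,P(dz)-o(1).$$
The integral is positive for small $t$, because $z_j-\bar\mu_{1j}$ is centered and nondegenerate on $V_1$. This contradicts minimality.

(b) Fix $j_0\in S$ and $t>0$ with $E(2t\epsilon_{11}-t^2)_+>0$. Work on the event of Lemma 2, intersected with the event that the average of $(2t\epsilon_{ij_0}-t^2)_+$ over $I_2$ is at least half its mean.

Suppose that a minimizer has $C_a=I_a$ for $a=1,2,3$. Then (A.7) and (A.3) force $T=\emptyset$, and (A.14) gives $\mu_{aj}=\theta_{aj}+o(1)$ on $S$. The unused rows minimize $J$ given the used ones, so in each column of $S$ they all equal the minimizer of the function $\phi$ from Step 6. That minimizer is $\mu_{2j}$, because
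$$\partial\phi(\mu_{2j})=[-r,r]+o(r)\ni0.$$
The unused rows therefore equal $\mu_2$. Adding $t$ to entry $j_0$ of one of them raises the penalty by $O(\tau)=o(1)$ and lowers the loss by a positive constant. This is a contradiction. ∎
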